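\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\SDP}{\mathcal{S}_R}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Gradient-Based Adaptive Stochastic Search with Histogram Feedback:\\ Semidefinite Guarantees for Binary Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
We bound the quality of the solutions found by gradient-based adaptive stochastic search on $\{-1,1\}^n$. The algorithm samples independent bits, and has one added feedback term that steers the histogram of the bit probabilities. The bound holds for every objective whose multilinear extension satisfies three norm bounds; the objective need not be random or concave. For fixed accuracy and confidence and large $n$, the algorithm uses $O(1)$ iterations and $O(n)$ function values. Its gain over the mean of the objective is at least an integral of semidefinite programs in the Hessian, although it computes no Hessian and solves no such program. On locally tree-like regular expanders of large degree, and on Ising mixed $p$-spin glasses without external field, it therefore reaches the optimal value of incremental message passing. For spin glasses with no overlap gap, this value is the global maximum. On every large $s\times s$ sign matrix of norm $O(\sqrt s)$, it achieves a bilinear value of $0.803\,s^{3/2}$, above the classical constant $\sqrt{2/\pi}$ of the Gale--Berlekamp game.

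\section{Introduction}

We study the maximization of a function of $n$ binary variables that is available only through its values. The problems of interest, such as maximum cut and the ground state of a spin glass, have many interacting variables and many local optima. For such problems, knowing that a search method converges says little. One wants to know how good its answer is after a practical number of evaluations.

Model-based methods repeatedly sample from a parameterized distribution and move the parameter toward the better samples. They include the cross-entropy method, for which maximum cut was an early application \cite{rubinstein}, model reference adaptive search \cite{mras}, estimation of distribution algorithms \cite{krejca}, and information-geometric optimization \cite{igo}. Zhou and Hu \cite{gass} derived such a method, gradient-based adaptive stochastic search (GASS), as a quasi-Newton iteration on the natural parameter of an exponential family. Their aim was a method as fast as gradient ascent and as global as random search. Their theorems give convergence to a limit set of an ODE, with a rate, but do not bound the value of that limit. Global convergence results such as \cite{costa,mras} rest on eventually sampling the optimum, which can take exponential time. Running time bounds mostly concern structured test functions \cite{krejca}, and recent convergence analysis with full covariance adaptation treats convex quadratics \cite{kimura}.

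Much more is known about specialized algorithms for random instances. Subag \cite{subag} optimized spherical spin glasses by following top eigenvectors of the Hessian. On the hypercube, Montanari \cite{montanari} and El Alaoui, Montanari and Sellke \cite{ams} introduced incremental message passing. Its optimal value is that of a stochastic control problem, and it extends to maximum cut on locally tree-like graphs \cite{amscut}. Huang and Sellke \cite{hs} proved a corresponding barrier for Lipschitz algorithms. The closest work to ours is that of Jekel, Sandhu and Shi \cite{pha}, who optimize the Sherrington--Kirkpatrick model by random steps whose covariance is built from the Hessian. Random walks guided by semidefinite programs go back at least to Bansal \cite{bansal}. All these algorithms work with the coefficients of the objective.

This paper shows that a model-based method with independent bits reaches the same values from $O(n)$ black-box evaluations. The reason is a theorem about individual objectives, in which no random model appears. Zhou and Hu proposed feeding an average over past iterations back into the update. We feed back averages over the coordinates instead, so that the histogram of the bit means spreads like the law of a chosen martingale. Sampling noise keeps the iterate away from points with many unstable directions. At the remaining points the feedback is nearly a dual solution of a semidefinite program in the Hessian, and the dual value is the rate at which the search gains.

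Following maxima of a slowly deformed relaxation is the idea of mean-field annealing \cite{peterson}. That noise removes unstable directions is known from \cite{ge} and, for spherical spin glasses, from Sellke \cite{sellke}. To our knowledge, the feedback rule, its link with semidefinite duality, and the resulting guarantee for each instance are new. We make no claim about GASS without the feedback term.

Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:alg} presents and motivates the algorithm. Section~\ref{sec:conv} gives the general guarantee. Section~\ref{sec:bench} evaluates it on three families of problems, and Section~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:form}

We want to maximize $H:\{-1,1\}^n\to\mathbb R$. We sample from the exponential family
$$f(x;\theta)=\exp\{\theta^Tx-\phi(\theta)\},\qquad \theta\in\mathbb R^n.$$
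Under $f(\cdot;\theta)$ the bits are independent, with means $m_i=\tanh\theta_i$ and variances $w_i=1-m_i^2$. Hence $E_\theta[H(X)]=L(m)$, where $L$ is the multilinear extension of $H$ to $[-1,1]^n$. In particular, $L(0)$ is the mean of $H$, and $\nabla^2L$ has zero diagonal.

For vectors, $|u|$ is the Euclidean norm, and
$$\langle u,v\rangle=\frac1n\sum_iu_iv_i,\qquad \|u\|_p=\Big(\frac1n\sum_i|u_i|^p\Big)^{1/p}$$
are normalized. Products and functions of vectors are taken coordinatewise. For matrices, $\|A\|$ is the spectral norm and $|A|_F$ the Frobenius norm. The symbol $\nabla$ denotes differentiation in $m$.

\begin{Assumption}\label{as}
There is a constant $C_0$ such that, for all $m,m'\in[-1,1]^n$,
$$\|\nabla L(m)\|_2\le C_0,\qquad\|\nabla^2L(m)\|\le C_0,\qquad\|\nabla^2L(m)-\nabla^2L(m')\|\le C_0\|m-m'\|_\infty .$$
\end{Assumption}

We keep $C_0$ fixed as $n$ grows, so the range of $H$ is $O(n)$. The assumption covers all quadratic forms of bounded norm. It also covers all sums of bounded terms in which each term has boundedly many variables and each variable occurs in boundedly many terms.

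The guarantee is expressed through two objects. The first prescribes how the bit means move from $0$ toward $\pm1$.

\begin{Definition}
A \emph{schedule} is a function $\sigma:[0,1]\times\mathbb R\to[0,\infty)$ such that $\sigma(t,y)=0$ for $|y|\ge1$, and $\sigma$ and all its $y$-derivatives are jointly continuous. Its martingale is the solution of $dM_t=\sigma(t,M_t)\,dB_t$, $M_0=0$, where $B$ is a Brownian motion.
\end{Definition}

We split the coordinates into a fixed number $\beta$ of equal blocks $I_1,\dots,I_\beta$, and give block $b$ a schedule $\sigma^b$ with martingale $M^b$. The reader may take $\beta=1$ until Theorem~\ref{thm:sign}. Let $\sigma_t(m)$ be the vector with entries $\sigma^b(t,m_i)$, $i\in I_b$. Call $m$ \emph{$\delta$-typical at time $t$} if, for each $b$, the empirical distribution of $(m_i)_{i\in I_b}$ is within Wasserstein-1 distance $\delta$ of the law of $M^b_t$. Such points exist for all $t$ when $n$ is large.

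The second object measures the gain available from curvature.

\begin{Definition}
For a symmetric matrix $A$, a vector $\sigma\ge0$ and $R\ge1$, let
$$\SDP(A,\sigma)=\max\Big\{\frac1{2n}\sum_{i,j}A_{ij}\sigma_i\sigma_j\Gamma_{ij}:\ 0\preceq\Gamma\preceq RI,\ \ \Gamma_{ii}=1\ \text{for all } i\Big\}.$$
The \emph{curvature rate} of $H$ is
$$\rho_{R,\delta}(t)=\min\big\{\SDP(\nabla^2L(m),\sigma_t(m)):\ m\in[-1,1]^n\text{ is $\delta$-typical at time }t\big\}.$$
\end{Definition}

The choice $\Gamma=I$ shows that $\SDP(\nabla^2L(m),\sigma)\ge0$. The function $\rho_{R,\delta}$ is bounded and lower semicontinuous. We will show that the search gains $n\int_0^1\rho_{R,\delta}(t)\,dt$ over the mean of $H$, up to $\delta n$.

\section{GASS with Histogram Feedback}\label{sec:alg}

For $0\le t\le s\le1$ and $j\ge1$, put $f_{b,j}(t,s,y)=E[(M^b_s)^j\mid M^b_t=y]$. These functions depend on neither $H$ nor $n$. Given an integer $d$, define
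\begin{align}
e_{b,j}(t,s,m)&=\frac1{|I_b|}\sum_{i\in I_b}f_{b,j}(t,s,m_i)-E[(M^b_s)^j],\nonumber\\
\Psi_t(m)&=n\int_t^1\sum_{b=1}^\beta\sum_{j=1}^de_{b,j}(t,s,m)^2\,ds.\label{eq:psi}
\end{align}
Thus $\Psi_t$ forecasts how far the first $d$ moments of the histogram would be from their targets if every $m_i$ followed its schedule from time $t$ on. Note that $\Psi_0(0)=0$ and $\Psi_1\equiv0$.

\begin{algorithm}[H]\caption{\textbf{GASS with Histogram Feedback}}\label{alg}
\begin{enumerate}
\item {\em Initialization:} choose the schedules, integers $d,K,N$, a feedback weight $\lambda>0$, a step size $\eta>0$ and a regularizer $\epsilon>0$. Set $\theta_0=0$, $k=0$ and $t_k=k/K$.
\item {\em Sampling:} draw $x^1,\dots,x^N$ independently from $f(\cdot;\theta_k)$.
\item {\em Estimation:} with the shape function $S(y)=\exp(y/\sqrt n)$, compute
$$\widehat m_k=\frac{\sum_{l=1}^NS(H(x^l))\,x^l}{\sum_{l=1}^NS(H(x^l))}.$$
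\item {\em Updating:} with $m_k=\tanh\theta_k$ and $w_k=1-m_k^2$, set
$$\theta_{k+1}=\theta_k+\eta\,(\diag(w_k)+\epsilon I)^{-1}\Big(\sqrt n\,(\widehat m_k-m_k)-\lambda\,w_k\nabla\Psi_{t_k}(m_k)\Big).$$
\item {\em Stopping:} increase $k$ by one. If $k<K$, go to step 2. Otherwise return one sample $\widehat x$ from $f(\cdot;\theta_K)$.
\end{enumerate}
\end{algorithm}

For $\lambda=0$, step 4 is the update of \cite{gass} with sufficient statistic $T(x)=x$, exact variance, constant step size $\eta\sqrt n$ and no projection. The feedback requires no evaluation of $H$.

\subsection{Derivation}

We will see that step 4 is a noisy ascent step for
$$F_t(m)=L(m)-\lambda\Psi_t(m).$$
This function starts at $F_0(0)=L(0)$ and ends as $F_1=L$. Ascent steps lose little, so the task is to bound $\partial_tF_t$ from below along the run. The penalty (\ref{eq:psi}) is chosen to tie this time derivative to the Hessian.

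\begin{Proposition}\label{prop:psi}
Let Assumption~\ref{as} hold. There is a constant $C$, depending only on $C_0$, $d$, $\lambda$ and the schedules, with the following properties.\\
(i) Each $F_t$ satisfies the three bounds of Assumption~\ref{as} with constant $C$. Moreover, $|\partial_tF_t|\le Cn$, and
$$\|\nabla F_t-\nabla F_{t'}\|_\infty+\|\nabla^2F_t-\nabla^2F_{t'}\|\le C|t-t'|.$$
(ii) $\nabla^2\Psi_t(m)=\Delta+\Xi$, where $\Delta$ is diagonal, $\Xi\succeq0$, $\tr\Xi\le C$, and
$$-\partial_t\Psi_t(m)=n\sum_{b,j}e_{b,j}(t,t,m)^2+\frac12\sum_i\sigma_t(m)_i^2\,\Delta_{ii}.$$
\end{Proposition}

At an interior local maximum of $F_t$ we have $\lambda\Delta\succeq\nabla^2L$, up to the negligible matrix $\lambda\Xi$. So $\lambda\Delta$ is dual feasible for the program $\SDP$, and by (ii) its dual value is a lower bound on $\partial_tF_t/n$. The next proposition states this at an arbitrary point.

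\begin{Proposition}\label{prop:rate}
Given $C_0$, the schedules, $R\ge1$ and $\delta>0$, there are $d$, $\lambda$ and $C$ such that, for all large $n$, all $H$ satisfying Assumption~\ref{as}, and all $t$ and $m$,
$$\frac1n\,\partial_tF_t(m)\ \ge\ \rho_{R,\delta}(t)-\SDP\big(\nabla^2F_t(m),\sigma_t(m)\big)-\frac Cn .$$
\end{Proposition}

It remains to show that the subtracted term is small along the run. A bounded number of gradient steps need not produce a local maximum. However, the constraint $\Gamma\preceq RI$ means that the term is large only if a positive fraction of all directions are unstable. Sampling noise detects that in a number of steps independent of $n$.

\section{Convergence Analysis}\label{sec:conv}

Throughout this section Assumption~\ref{as} holds, $\epsilon>0$ is fixed, and $d,\lambda$ are those of Proposition~\ref{prop:rate}. For an integer $\nu\ge1$ we take
$$N=\nu Kn,\qquad\tau^2=\frac nN=\frac1{\nu K}.$$
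Constants $C,c>0$ may depend on $C_0,R,\delta,\epsilon,\eta$ and the schedules, but not on $n,H,K,\nu$. The symbol $o(1)$ refers to $n\to\infty$ with everything else fixed, uniformly in $H$. Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$. Define
$$g_k=\nabla F_{t_k}(m_k),\qquad a_k=\frac{w_k}{w_k+\epsilon},\qquad h_k=\eta\,a_kg_k .$$
For a vector $u$, let $[u]$ be the vector with entries $\min(1,|u_i|)$.

The first lemma separates the update into drift, noise and a remainder.

\begin{Lemma}\label{lem:sample}
We have $\theta_{k+1}=\theta_k+h_k+\zeta_k+r_k$, where $E\|[r_k]\|_2^2=o(1)$, $\zeta_k$ is $\mathcal F_{k+1}$-measurable, and $E[\zeta_k|\mathcal F_k]=0$. For every $\mathcal F_k$-measurable vector $v$ and matrix $Q$ with $\|Q\|\le1$ and columns $Q_i$,
\begin{align}
E[(v^T\zeta_k)^4|\mathcal F_k]&\le C\tau^4|v|^4,\label{eq:upper}\\
E[\|Q\zeta_k\|_2^2|\mathcal F_k]&\ge c\,\tau^2\Big(\frac1n\sum_iw_{k,i}|Q_i|^2\Big)^2-o(1).\label{eq:lower}
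\end{align}
\end{Lemma}

The second lemma shows that a step loses little, and that the drift is small on average.

\begin{Lemma}\label{lem:ascent}
There is $\eta>0$, independent of $n,H,K,\nu$, such that
$$\frac1n\big(F_{t_k}(m_{k+1})-F_{t_k}(m_k)\big)\ge c\,\|[h_k]\|_2^2-Z_k,$$
where $Z_k\ge0$ and $EZ_k\le C\tau^2+o(1)$. Consequently $\sum_{k<K}E\|[h_k]\|_2^2\le C+o(1)$.
\end{Lemma}

We fix this $\eta$. If many directions were unstable, the noise would grow and make the drift large. This gives the key estimate.

\begin{Lemma}\label{lem:curv}
For each fixed $\nu$,
$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \sup_H\ \frac1K\sum_{k=0}^{K}E\Big[\SDP\big(\nabla^2F_{t_k}(m_k),\sigma_{t_k}(m_k)\big)_+\Big]=0 .$$
\end{Lemma}

Together with Proposition~\ref{prop:rate}, these lemmas yield the main result.

\begin{Theorem}\label{thm:main}
Fix $C_0$, the schedules, $R\ge1$, $\epsilon>0$ and $\delta>0$. There are $d,\lambda,\eta,K,\nu$ and $n_0$, depending only on these data, such that the following holds. For every $n\ge n_0$ divisible by $\beta$, and every $H$ satisfying Assumption~\ref{as}, Algorithm~\ref{alg} with $N=\nu Kn$ returns a point with
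$$\frac{H(\widehat x)}n\ \ge\ \frac{L(0)}n+\int_0^1\rho_{R,\delta}(t)\,dt-\delta$$
with probability at least $1-\delta$. It makes $K$ iterations and $\nu K^2n$ evaluations of $H$.
\end{Theorem}

The probability is over the samples only, and the same parameters work for all objectives in the class. We have not made the dependence of $K$ and $\nu$ on $\delta$ explicit.

\section{Benchmark Problems}\label{sec:bench}

We now evaluate the integral in Theorem~\ref{thm:main}. A \emph{control} is a process $u$, progressively measurable for a Brownian motion $B$, such that $E\int_0^1u_t^2\,dt<\infty$ and $M_t=\int_0^tu_s\,dB_s$ stays in $[-1,1]$. Put
$$\alpha_u(t)=E|u_t|,\qquad v_u(t)=(Eu_t^2)^{1/2}.$$
A schedule defines the control $\sigma(t,M_t)$, whose profiles we write as $\alpha_\sigma$ and $v_\sigma$. Nothing is lost by using only schedules.

\begin{Lemma}\label{lem:approx}
For every control $u$ and $\delta>0$ there is a schedule $\sigma$ such that $v_\sigma-v_u$ and $(\alpha_u-\alpha_\sigma)_+$ both have norm at most $\delta$ in $L^2[0,1]$.
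\end{Lemma}

For a polynomial $\xi(t)=\sum_{p=2}^P\gamma_p^2t^p$, let
$$\mathcal A(\xi)=\sup\Big\{\int_0^1\sqrt{\xi''(t)}\,E[u_t]\,dt:\ u\text{ is a control with }v_u\equiv1\Big\},\qquad\mathcal A_*=\mathcal A(t^2/2).$$
This is the control problem of \cite{ams}. The martingale $E[\sign B_1|B_t]$ has $Eu_t=\sqrt{2/\pi}$ and $Eu_t^2=\frac2\pi(1-t^2)^{-1/2}$. A deterministic time change makes $v_u\equiv1$ and gives
$$\mathcal A_*\ge\frac2\pi\int_0^1(1-t^2)^{-1/4}dt>0.7627 .$$
In the next three theorems, the parameters of the algorithm are independent of $n$, except that $N$ is proportional to $n$.

\subsection{Maximum Cut}

\begin{Theorem}\label{thm:cut}
For every $\delta>0$ there is $D_0$ such that the following holds for $D\ge D_0$. Consider any sequence of $D$-regular graphs on $n\to\infty$ vertices with $o(n)$ cycles of each fixed length. Suppose that all adjacency eigenvalues but the largest have modulus at most $D^{3/4}$. Let $H$ be $2/\sqrt D$ times the cut size. With parameters depending only on $\delta$ and $D$, and for large $n$, Algorithm~\ref{alg} returns with probability at least $1-\delta$ a cut of size at least
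$$n\Big(\frac D4+(\mathcal A_*-\delta)\frac{\sqrt D}2\Big).$$
\end{Theorem}

Random regular graphs satisfy the hypotheses with high probability \cite{friedman}. Their maximum cut is $n(D/4+P_*\sqrt D/2+o(\sqrt D))$, where $P_*$ is the Parisi constant \cite{dms}, numerically $0.7632$. One has $\mathcal A_*=P_*$ if the Sherrington--Kirkpatrick model has no overlap gap \cite{ams}. Under that hypothesis, cuts of this size were found in \cite{amscut} by message passing along the edges, without an expansion condition. Algorithm~\ref{alg} sees only the sizes of $O(n)$ cuts.

\subsection{Spin Glasses}

With independent standard normal coefficients $J_{i_1\dots i_p}$, let
$$H_\xi(x)=\sum_{p=2}^P\frac{\gamma_p}{n^{(p-1)/2}}\sum_{i_1,\dots,i_p\text{ distinct}}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.$$
The usual definition also allows repeated indices. With high probability, that changes the function by only $O(\sqrt n)$ uniformly on the cube.

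\begin{Theorem}\label{thm:glass}
Let $H=H_0+H_\xi$, where $H_0$ is any deterministic function satisfying Assumption~\ref{as}, with mean $\bar H_0$. For every $\delta>0$ there are parameters depending only on $\xi,C_0,\delta$ such that, for large $n$,
$$H(\widehat x)\ge\bar H_0+n\,(\mathcal A(\xi)-\delta)$$
with probability at least $1-\delta$ over the coefficients and the samples.
\end{Theorem}

For $H_0=0$, known results show in what sense this is sharp. By \cite{ams}, $\mathcal A(\xi)$ equals the infimum $\mathsf{ALG}(\xi)$ of the extended Parisi functional whenever that infimum is attained. For even $\xi$, no algorithm with a dimension-free Lipschitz dependence on the coefficients exceeds $\mathsf{ALG}(\xi)$ \cite{hs}. If the zero-temperature Parisi minimizer is strictly increasing, which is the condition of no overlap gap, then $\mathcal A(\xi)=\lim\max_xH_\xi(x)/n$ \cite{ams}. In that case Algorithm~\ref{alg} finds the global maximum to any fixed relative accuracy.

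The order $n$ of the number of evaluations is also necessary. After adaptive Gram--Schmidt orthogonalization, $k$ evaluations of $H_\xi$ become independent standard normals $Z_1,\dots,Z_k$. The conditional mean of $H_\xi(x)$ is $\sum_lZ_l\psi_l(x)$ with $\sum_l\psi_l(x)^2\le n\xi(1)$. So any output has expected value at most $\sqrt{kn\xi(1)}$.

\subsection{Sign Matrices}

The Gale--Berlekamp game asks for the maximum of $x^TAy$ over $x,y\in\{-1,1\}^s$, where $A$ is a given matrix of signs. The classical guarantee is $(\sqrt{2/\pi}-o(1))s^{3/2}$, with $\sqrt{2/\pi}=0.7978\ldots$ \cite{brown}. For a Hadamard matrix the maximum is at most $s^{3/2}$.

\begin{Theorem}\label{thm:sign}
Fix $C_0$ and $\delta>0$. There are parameters such that the following holds for all large $s$ and every $A\in\{-1,1\}^{s\times s}$ with $\|A\|\le C_0\sqrt s$. Applied to $H(x,y)=x^TAy/\sqrt s$, with $x$ and $y$ as the two blocks, Algorithm~\ref{alg} returns a pair with $x^TAy\ge0.803\,s^{3/2}$ with probability at least $1-\delta$.
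\end{Theorem}

The constant comes from a simple pair of controls and has not been optimized.

\section{Conclusion}\label{sec:concl}

With a feedback on the histogram of the bit means, GASS obeys a quantitative guarantee on every objective satisfying Assumption~\ref{as}, at the cost of $O(n)$ evaluations. The guarantee is strong enough to match incremental message passing, and it also applies to deterministic instances. The sampling noise is essential to the proof: it enforces the second-order condition that the quasi-Newton step ignores. Explicit dependence on the accuracy, and the value reached without feedback, remain open.

\appendix
\section{Appendix}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:psi}}]
Solutions of an SDE with smooth coefficients depend smoothly on the initial point \cite{kunita}. Hence all $y$-derivatives of $f=f_{b,j}$ are bounded and continuous for $|y|\le1$, and $\partial_tf=-\frac12(\sigma^b)^2f''$, where primes denote $y$-derivatives. By this equation, each $y$-derivative is Lipschitz in $t$. For $i\in I_b$,
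$$\partial_i\Psi_t=2\beta\int_t^1\sum_je_{b,j}\,f_{b,j}'(t,s,m_i)\,ds .$$
Differentiating again gives $\nabla^2\Psi_t=\Delta+\Xi$ with
$$\Delta_{ii}=2\beta\int_t^1\sum_je_{b,j}\,f''_{b,j}(t,s,m_i)\,ds,\qquad\Xi=\frac{2\beta^2}n\int_t^1\sum_{b,j}v_{b,j}v_{b,j}^T\,ds .$$
Here $v_{b,j}$ has entries $f'_{b,j}(t,s,m_i)$ on $I_b$ and zeros elsewhere. The numbers $e_{b,j}$ and $\Delta_{ii}$ and the entries of $v_{b,j}$ are bounded, Lipschitz in $t$, and Lipschitz in $m$ for $\|\cdot\|_\infty$. This gives $\tr\Xi\le C$ and the bounds on $\nabla F_t$ and $\nabla^2F_t$. Differentiating (\ref{eq:psi}) in $t$ and using the equation for $f$ gives the identity in (ii). That identity implies $|\partial_tF_t|\le Cn$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rate}}]
Write $\sigma=\sigma_t(m)$. Let $\Gamma$ be optimal for $\SDP(\nabla^2L(m),\sigma)$, and put $X=\diag(\sigma)\Gamma\diag(\sigma)$. Since $X_{ii}=\sigma_i^2$,
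$$\lambda\sum_i\sigma_i^2\Delta_{ii}=\tr(X\nabla^2L)-\tr(X\nabla^2F_t)-\lambda\tr(X\Xi).$$
The last term is $O(1)$, so Proposition~\ref{prop:psi}(ii) gives
$$\frac1n\partial_tF_t\ge\SDP(\nabla^2L,\sigma)+\lambda\sum_{b,j}e_{b,j}(t,t,m)^2-\SDP(\nabla^2F_t,\sigma)-\frac Cn .$$
The first two terms on the right are nonnegative. If $m$ is $\delta$-typical, the first is at least $\rho_{R,\delta}(t)$.

For the other case, note that pairs of probability measures on $[-1,1]$ at distance at least $\delta$ form a compact set, and each such pair differs in some moment. So there are $d$ and $c_1>0$ such that $\sum_{b,j}e_{b,j}(t,t,m)^2\ge c_1$ whenever $m$ is not $\delta$-typical. Choose $\lambda$ with $\lambda c_1\ge\frac12C_0\max_b\sup(\sigma^b)^2$. The right side is an upper bound on $\rho_{R,\delta}(t)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sample}}]
Condition on $\mathcal F_k$ and drop the index $k$. Let $X\sim f(\cdot;\theta)$ and $Y=(H(X)-L(m))/\sqrt n$. For a function on the cube, let $\partial_i$ be half the difference between its values at $x_i=1$ and $x_i=-1$. Then $\partial_iY=\partial_iL(X)/\sqrt n$, so $\sum_i(\partial_iY)^2\le C_0^2$ everywhere. A function of independent variables whose squared one-coordinate oscillations have a uniformly bounded sum is sub-Gaussian \cite[Theorem 6.7]{blm}. Hence $U=e^Y/Ee^Y$ has bounded moments of each fixed order, positive or negative.

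\emph{The mean.} Put $\mu=\sqrt n\,E[U(X-m)]$. Bessel's inequality gives $\|\mu\|_2\le C$. We have $\mu_i=\sqrt n\,w_iE[\partial_iU]$ and
$$\partial_iU=Ue^{-X_i\partial_iY}\sinh(\partial_iY)=U\big(\partial_iY+O((\partial_iY)^2)\big).$$
Therefore $\|\mu-wE[U\nabla L(X)]\|_1\le C/\sqrt n$. By multilinearity, $E\nabla L(X)=\nabla L(m)$. For a unit vector $v$, the Efron--Stein inequality gives $\mathrm{Var}(v^T\nabla L(X))\le E|\nabla^2L(X)v|^2\le C_0^2$. Thus $|E[(U-1)\nabla L(X)]|\le C$, and
\begin{equation}\label{eq:bias}
\|\mu-w\nabla L(m)\|_1\le C/\sqrt n .
\end{equation}

\emph{The noise.} Let $U_l$ be the value of $U$ at $x^l$, and define
$$\widetilde\mu=\frac{\sqrt n}N\sum_lU_l(x^l-m),\qquad\zeta=\frac{\eta\,(\widetilde\mu-\mu)}{w+\epsilon}.$$
The Hoeffding and Cauchy--Schwarz inequalities give $E(Uv^T(X-m))^4\le C|v|^4$. The average of $N$ centered independent copies therefore has fourth moment at most $C|v|^4/N^2$. This proves (\ref{eq:upper}).

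For (\ref{eq:lower}), let $V=\|Q((X-m)/(w+\epsilon))\|_2$, so that $V\le2/\epsilon$. Then
$$E\|Q\zeta\|_2^2\ge\eta^2\tau^2E[U^2V^2]-\frac CN,\qquad E[U^2V^2]\ge\frac{(EV)^2}{EU^{-2}}\ge c\,(EV^2)^2 .$$
By independence of the bits, $EV^2\ge cn^{-1}\sum_iw_i|Q_i|^2$, and (\ref{eq:lower}) follows.

\emph{The remainder.} We have $\sqrt n(\widehat m-m)=\widetilde\mu/\bar U$, where $\bar U=N^{-1}\sum_lU_l$ has mean $1$ and variance $O(1/N)$. Also $E\|\widetilde\mu\|_2^2\le C$. With (\ref{eq:bias}), this shows that $\|r\|_1\to0$ in probability, uniformly in $H$ and $\theta$. Finally, $\|[r]\|_2^2\le\min(1,\|r\|_1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ascent}}]
Drop the index $k$ and write $F=F_{t_k}$. Let $m'=\tanh(\theta+h)$ and $v=m'-m$. Each $v_i$ has the sign of $g_i$, and $|v_i|\le|h_i|\le\eta|g_i|$. Choose $\eta$ so that $\eta\|\nabla^2F\|\le1$ everywhere, which is possible by Proposition~\ref{prop:psi}. Then
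$$F(m')-F(m)\ge\tfrac12\sum_ig_iv_i .$$
Since $\log w_i$ is $2$-Lipschitz in $\theta_i$, we have $|v_i|\ge e^{-2}w_i[h]_i$. Also $w_i|g_i|\ge\epsilon[h]_i/\eta$. Hence $F(m')-F(m)\ge cn\|[h]\|_2^2$.

Next let $m''=\tanh(\theta+h+\zeta)$. Then $m''_i-m'_i=(1-m_i'^2)\zeta_i+O(\zeta_i^2)$, so
$$\frac1n|F(m'')-F(m')|\le\big|\langle(1-m'^2)\nabla F(m'),\zeta\rangle\big|+C\|\zeta\|_4^2 .$$
By (\ref{eq:upper}), the two terms have expectations $O(\tau/\sqrt n)$ and $O(\tau^2)$. Also $|F(m_{k+1})-F(m'')|\le Cn\|[r]\|_2$. This proves the first claim.

For the second claim, use the identity
\begin{equation}\label{eq:tele}
L(m_K)-L(0)=\sum_{k<K}\big(F_{t_k}(m_{k+1})-F_{t_k}(m_k)\big)+\sum_{k<K}\int_{t_k}^{t_{k+1}}\partial_tF_t(m_{k+1})\,dt .
\end{equation}
The left side and the last sum are both $O(n)$, and $K\tau^2\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:curv}}]
Fix $\vartheta\in(0,1)$ and an integer $\ell\ge1$, and let $K\ge2\ell$. Constants $C_\ell$ may also depend on $\ell$. Let $k$ be uniform on $\{0,\dots,K-\ell\}$, independent of the run. Write $m^j=m_{k+j}$, and similarly for $\theta,g,a,h,\zeta,r$. Write $w=w_k$. For a random vector put $\tn{u}_p=(E\|u\|_p^p)^{1/p}$, where the expectation includes $k$. Define
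$$y_i=\sum_{j<\ell}\big([h^j]_i+|\zeta^j_i|+[r^j]_i\big),\qquad z_i=\sum_{j\le\ell}|g^j_i-g^0_i| .$$
Then $|m^j_i-m^0_i|\le2y_i$ for $j\le\ell$. By Lemmas~\ref{lem:sample} and~\ref{lem:ascent} and Proposition~\ref{prop:psi}(i), for large $n$,
\begin{equation}\label{eq:yz}
\tn{y+z}_2\le C\ell^2K^{-1/2}.
\end{equation}

\emph{Step 1: linearization.} Let $\mathcal E=\{i:|h^0_i|>1\}$, and define the $\mathcal F_k$-measurable matrices
$$G=\nabla^2F_{t_k}(m_k),\qquad\Lambda=\diag\big(\eta\,w_ia^0_i\,1_{\{i\notin\mathcal E\}}\big),\qquad\widetilde G=\Lambda^{1/2}G\Lambda^{1/2}.$$
For $i\notin\mathcal E$ we have $cw_i^2\le\Lambda_{ii}\le Cw_i^2$. The vectors $q^j=\Lambda^{1/2}g^j$ satisfy $|q^0_i|\le C[h^0]_i$, and hence $|q^j_i|\le C(y_i+z_i)$. For $j<\ell$, define errors $e^j$ and $\widetilde e^j$ by
$$m^{j+1}-m^j=\Lambda g^j+w\zeta^j+e^j,\qquad g^{j+1}-g^j=G(m^{j+1}-m^j)+\widetilde e^j .$$

We always have $|e^j_i|\le C(y_i+z_i)$. If $y_i<1$, none of the truncations in $y_i$ is active, so $i\notin\mathcal E$ and $|\theta^j_i-\theta^0_i|\le y_i$ for all $j\le\ell$. In that case
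$$m^{j+1}_i-m^j_i=w_i(h^j_i+\zeta^j_i+r^j_i)+O(y_i^2).$$
Also $\eta a^0_ig^j_i=h^j_i(1+O(y_i))$, because $\log a_i$ is $2$-Lipschitz in $\theta_i$. Combining the two cases,
$$|e^j_i|\le C\min\{y_i+z_i,(y_i+z_i)^2\}+[r^j]_i .$$
Since $\min(s,s^2)^{4/3}\le s^2$ for $s\ge0$, (\ref{eq:yz}) gives $\tn{e^j}_{4/3}\le C_\ell K^{-3/4}$ for large $n$.

The third bound of Assumption~\ref{as}, applied to $F_t$, and the symmetry of third derivatives give $\|\nabla^3F_t[u,v,\cdot]\|_1\le C\|u\|_2\|v\|_2$. Therefore
$$\|\widetilde e^j\|_1\le C(\|y\|_2^2+\ell/K),\qquad\|\widetilde e^j\|_2\le C(\|y\|_2+\ell/K).$$
H\"older's inequality gives $\tn{\widetilde e^j}_{4/3}\le(\tn{\widetilde e^j}_1\tn{\widetilde e^j}_2)^{1/2}\le C_\ell K^{-3/4}$. The definitions of the errors combine into
\begin{equation}\label{eq:lin}
q^{j+1}=(I+\widetilde G)q^j+\Lambda^{1/2}G(w\zeta^j)+\Lambda^{1/2}(Ge^j+\widetilde e^j).
\end{equation}

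\emph{Step 2: testing against the first noise vector.} Let $\Pi$ be the spectral projection of $\widetilde G$ onto $[\vartheta,\infty)$, and let $p=\operatorname{rank}(\Pi)/n$. Put
$$u^0=\Pi\Lambda^{1/2}G(w\zeta^0),\qquad u^j=(I+\widetilde G)^{-j}u^0,$$
where the inverse is taken on the range of $\Pi$. Each of $u^j$, $\Lambda^{1/2}u^j$ and $G\Lambda^{1/2}u^j$ is the image of $\zeta^0$ under an $\mathcal F_k$-measurable matrix of norm at most $C$. By (\ref{eq:upper}), applied to the rows of that matrix, each has $\tn{\cdot}_4\le C\tau$.

Take the inner product of (\ref{eq:lin}) with $u^{j+1}$, sum over $j<\ell$, and take expectations. The terms $\langle u^j,q^j\rangle$ telescope. The term $\langle u^0,q^0\rangle$ has mean zero, and so do the noise terms with $j\ge1$. The noise term with $j=0$ equals $\langle(I+\widetilde G)^{-1}u^0,u^0\rangle\ge c\|u^0\|_2^2$. Bounding the error terms by H\"older's inequality with exponents $4$ and $4/3$, we get
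\begin{equation}\label{eq:test}
c\,\tn{u^0}_2^2\le E\langle u^\ell,q^\ell\rangle+C_\ell\tau K^{-3/4}\le C\tau\ell^2(1+\vartheta)^{-\ell}K^{-1/2}+C_\ell\tau K^{-3/4}.
\end{equation}

For a lower bound, let $\kappa_i\le C$ be the squared length of column $i$ of $\Pi\Lambda^{1/2}G$. Then
$$\vartheta^2p\le\frac1n|\Pi\widetilde G|_F^2=\frac1n\sum_i\kappa_i\Lambda_{ii}\le\frac Cn\sum_i\kappa_iw_i^2\le C\Big(\frac1n\sum_i\kappa_iw_i^3\Big)^{2/3}.$$
Apply (\ref{eq:lower}) to a constant multiple of $\Pi\Lambda^{1/2}G\diag(w)$. This gives $\tn{u^0}_2^2\ge c\tau^2\vartheta^6E[p^3]-o(1)$. Since $\tau^2=1/(\nu K)$, (\ref{eq:test}) becomes
\begin{equation}\label{eq:p}
\vartheta^6E[p^3]\le\sqrt\nu\,\big(C\ell^2(1+\vartheta)^{-\ell}+C_\ell K^{-1/4}\big)+o(1).
\end{equation}

\emph{Step 3: the semidefinite value.} Let $\sigma=\sigma_{t_k}(m_k)$, let $\Gamma$ be feasible, and put $X=\diag(\sigma)\Gamma\diag(\sigma)$. Setting the rows and columns in $\mathcal E$ to zero changes $X$ by a matrix of rank at most $2|\mathcal E|$ and bounded norm. Schedules are Lipschitz in $y$ and vanish at $\pm1$, so $\sigma_i\le Cw_i$. The modified matrix therefore has the form $\Lambda^{1/2}X'\Lambda^{1/2}$ with $0\preceq X'\preceq CI$. Hence
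$$\SDP(G,\sigma)_+\le\frac Cn\big(|\mathcal E|+\tr\widetilde G_+\big)\le C\big(\|[h^0]\|_2^2+\vartheta+p\big).$$
The first term has mean $O(1/K)$. The $\ell$ omitted values of $k$ contribute $O(\ell/K)$ to the average in the lemma. Now use (\ref{eq:p}), and let $n\to\infty$, $K\to\infty$, $\ell\to\infty$ and $\vartheta\to0$, in this order.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
In (\ref{eq:tele}), bound the first sum by Lemma~\ref{lem:ascent} and the second by Proposition~\ref{prop:rate}. For $t\in[t_k,t_{k+1}]$, we may replace $t$ by $t_{k+1}$ in $\SDP(\nabla^2F_t(m_{k+1}),\sigma_t(m_{k+1}))$. By Proposition~\ref{prop:psi}(i) and uniform continuity of the schedules, the error is at most some $\omega_K$ that tends to zero as $K\to\infty$, uniformly in $n$ and $H$. Thus
$$\frac{L(m_K)-L(0)}n\ge\int_0^1\rho_{R,\delta}(t)\,dt-Z,$$
where
$$Z=\sum_{k<K}Z_k+\frac1K\sum_{k=1}^K\SDP\big(\nabla^2F_{t_k}(m_k),\sigma_{t_k}(m_k)\big)_++\omega_K+\frac Cn .$$
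The first sum has mean at most $C/\nu+o(1)$. Choose $\nu$, then $K$ by Lemma~\ref{lem:curv}, and then $n_0$, so that $EZ\le\delta^2/4$. Markov's inequality gives $P(Z>\delta/2)\le\delta/2$.

Given $\theta_K$, the value $H(\widehat x)$ has mean $L(m_K)$ and, by the Efron--Stein inequality, variance at most $C_0^2n$. Chebyshev's inequality completes the proof, after increasing $n_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:approx}}]
We use a smooth form of Gy\"ongy's Markovian projection \cite{gyongy}. Both profiles are $1$-Lipschitz as maps from $L^2(dt\times P)$ to $L^2[0,1]$. After scaling $u$, we may therefore assume $|M_t|\le1-2\iota$ for a small $\iota>0$.

For any $\varepsilon>0$ there is an adapted process $u'$ with $E\int(u-u')^2dt\le\varepsilon^2$ that is bounded, has continuous paths, vanishes on some interval $[0,t_0]$, and has a bounded integral $M'=\int u'dB$. Indeed, processes with the first three properties are dense. For the fourth, multiply by a continuous cutoff of the running maximum of the absolute value of the integral, equal to $1$ below $2$ and to $0$ above $3$. By Doob's inequality, the effect of this cutoff vanishes along an approximating sequence.

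Let $B'$ be an independent Brownian motion, let $M''=M'+\varepsilon B'$, and let $\varphi_t$ be the $N(0,\varepsilon^2t)$ density. Define $s=\varepsilon$ for $t\le t_0$, and otherwise define $s>0$ by
$$s(t,y)^2=\varepsilon^2+\frac{E[u_t'^2\varphi_t(y-M'_t)]}{E[\varphi_t(y-M'_t)]}=E[\varepsilon^2+u_t'^2\mid M''_t=y].$$
The ratio is the mean of a bounded variable under an exponential tilt by a bounded variable. So $s$ and all its $y$-derivatives are bounded and jointly continuous.

Let $dY=s(t,Y)\,dB$ with $Y_0=0$. If $f$ solves the backward equation of $Y$ with smooth compactly supported terminal data, It\^o's formula shows that $Ef(t,M''_t)$ is constant. Hence $Y_t$ and $M''_t$ have the same law for each $t$. It follows, using Jensen's inequality for the second relation, that
$$Es(t,Y_t)^2=\varepsilon^2+Eu_t'^2,\qquad Es(t,Y_t)\ge E|u'_t| .$$

Finally, let $\sigma=\chi s$, where $\chi\ge0$ is smooth, equals $1$ on $[-1+\iota,1-\iota]$, and vanishes outside $(-1,1)$. This is a schedule. Its martingale agrees with $Y$ until the time $T$ at which $|Y|$ reaches $1-\iota$. We have $E(|Y_1|-1+2\iota)_+^2\le2\varepsilon^2$, so Doob's inequality gives $P(T\le1)\le2\varepsilon^2/\iota^2$. The expected quadratic variation after $T$ is at most $8P(T\le1)+4\varepsilon^2$ for $Y$, and at most $4P(T\le1)$ for the martingale of $\sigma$. So the two integrands become close in $L^2(dt\times P)$ as $\varepsilon\to0$.
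\end{proof}

The remaining proofs share two observations. First, a matrix $\Gamma^\circ\succeq0$ can be \emph{normalized} as follows: multiply row and column $i$ by $\max(1,\Gamma^\circ_{ii})^{-1/2}$, and then raise the diagonal entries to $1$. The result is feasible for $R=\|\Gamma^\circ\|+1$.

Second, consider a single schedule with values in $[0,b_0]$. Suppose that, for some $R$,
\begin{equation}\label{eq:goal}
\SDP(\nabla^2L(m),\sigma)\ge\sqrt{\xi''(\|m\|_2^2)}\,\|\sigma\|_1\|\sigma\|_2-\iota\qquad\text{for all }m\in[-1,1]^n,\ \sigma\in[0,b_0]^n .
\end{equation}
If $m$ is $\delta'$-typical at time $t$, then $\|\sigma_t(m)\|_1$, $\|\sigma_t(m)\|_2^2$ and $\|m\|_2^2$ are within $O(\delta')$ of $\alpha_\sigma(t)$, $v_\sigma(t)^2$ and $\int_0^tv_\sigma^2$, respectively. So for small $\delta'$,
$$\int_0^1\rho_{R,\delta'}(t)\,dt\ge\int_0^1\xi''\Big(\int_0^tv_\sigma^2\Big)^{1/2}\alpha_\sigma(t)\,v_\sigma(t)\,dt-2\iota .$$
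By Lemma~\ref{lem:approx}, the schedule can be chosen in advance so that the integral on the right is at least $\mathcal A(\xi)-\iota$. Theorems~\ref{thm:cut} and~\ref{thm:glass} thus follow from Theorem~\ref{thm:main} once we verify Assumption~\ref{as} and (\ref{eq:goal}), for given $b_0$ and $\iota$. The left side of (\ref{eq:goal}) is nonnegative, so in verifying it we may assume that $\|\sigma\|_2$ is bounded below. Then $\pi=\sigma/\|\sigma\|_2$ has bounded entries.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cut}}]
Let $A$ be the adjacency matrix. Then $L(0)=n\sqrt D/2$ and $\nabla^2L=-A/\sqrt D$, and Assumption~\ref{as} holds with $C_0=\sqrt D$. We prove (\ref{eq:goal}) with $\xi''=1$, using a weighted form of the Gaussian wave construction on trees \cite{csoka}.

Fix $\ell$, and put
$$V_{iv}=\ell^{-1/2}\sum_{l<\ell}\ \sum_{i=v_0,v_1,\dots,v_l=v}\ \prod_{j=1}^l\Big(-\frac{\pi_{v_j}}{\sqrt D}\Big),\qquad\Gamma^\circ=VV^T,$$
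where the inner sum is over non-backtracking walks. The norm of $\Gamma^\circ$ is bounded independently of $n$, and this determines $R$. The $O(\cdot)$ constants below do not depend on $D$.

Let $z_l=(D^{-1}A\diag(\pi^2))^l\mathbf 1$. Its $i$th entry is the sum of $\prod_{j}(\pi_{v_j}^2/D)$ over all walks of length $l$ from $i$, and is $O(1)$. We have
$$z_{l+1}-\mathbf 1=D^{-1}A\big(\pi^2(z_l-\mathbf 1)\big)+D^{-1}A(\pi^2-\mathbf 1).$$
Since $\pi^2-\mathbf 1$ has mean zero, the eigenvalue bound gives $\|z_l-\mathbf 1\|_2=O(D^{-1/4})$ for $l\le\ell$. Removing the walks that backtrack, or that begin with one specified edge, changes an entry of $z_l$ by $O(1/D)$.

For all but $o(n)$ vertices $i$, the ball of radius $\ell+1$ around $i$ is a tree. For such an $i$ and a neighbor $j$, split $\sum_vV_{iv}V_{jv}$ according to the side of the edge $ij$ on which $v$ lies. This gives
$$\Gamma^\circ_{ii}=\frac1\ell\sum_{l<\ell}z_{l,i}+O(1/D),\qquad-\sqrt D\,\Gamma^\circ_{ij}=\frac1\ell\sum_{l<\ell-1}(\pi_iz_{l,i}+\pi_jz_{l,j})+O(1/D).$$
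Both quantities are $O(1)$. In mean square over these vertices and edges, they are within $O(D^{-1/4})$ of $1$ and of $(1-1/\ell)(\pi_i+\pi_j)$. Normalizing $\Gamma^\circ$ therefore gives
$$\SDP(\nabla^2L,\sigma)\ge\Big(1-\frac1\ell\Big)\frac1{nD}\sum_{i,j}A_{ij}\sigma_i\sigma_j\pi_j-O(D^{-1/4})-o(1).$$
By the eigenvalue bound again, $(nD)^{-1}\sum A_{ij}\sigma_i\sigma_j\pi_j=\|\sigma\|_1\|\sigma\|_2+O(D^{-1/4})$. Taking $\ell$, then $D$, and then $n$ large proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:glass}}]
Let $L_0$ and $L_\xi$ be the multilinear extensions of $H_0$ and $H_\xi$. A union bound over nets of the unit sphere shows that, with probability tending to one, each coefficient tensor has norm $O(\sqrt n)$ as a multilinear form. Then the $j$th derivative of $L_\xi$ has norm $O(n^{1-j/2})$ on the cube for $j=1,2,3$. So $H$ satisfies Assumption~\ref{as} with a constant depending only on $\xi$ and $C_0$. It remains to prove (\ref{eq:goal}) with probability tending to one.

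\emph{Step 1: a Gaussian matrix.} Let $W$ be a GOE matrix with off-diagonal variance $1/n$. Fix $\sigma$, and regard $\pi$ as a diagonal matrix. Define
$$V_{-1}=0,\quad V_0=I,\quad V_{l+1}=W\pi V_l-\|\pi\|_1\pi V_{l-1},\qquad V=\ell^{-1/2}\sum_{l=0}^{\ell-1}V_l,\quad\Gamma^\circ=VV^T .$$
We claim that, for bounded deterministic diagonal matrices $\Delta$,
\begin{equation}\label{eq:orth}
\frac1nE\tr(V_{l'}^T\Delta V_l)=1_{\{l=l'\}}\frac1n\tr\Delta+o(1).
\end{equation}
Pass to a subsequence along which the joint empirical law of $(\pi_i,\Delta_{ii})$ converges to some $\mu$. By asymptotic freeness \cite[Section 5.4]{agz}, normalized traces converge to the moments of a semicircular element free from the diagonal algebra.

These moments can be computed in the Fock space $\bigoplus_{l\ge1}L^2(\mu)^{\otimes l}$, in the state given by the vector $1\in L^2(\mu)$. Diagonal matrices act on the first factor, and $W$ acts by
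$$f_1\otimes\dots\otimes f_l\ \mapsto\ 1\otimes f_1\otimes\dots\otimes f_l+\mu(f_1)\,f_2\otimes\dots\otimes f_l ,$$
the last term being absent for $l=1$. By induction, $V_l$ maps $1$ to $1\otimes\pi^{\otimes l}$. Since $\mu(\pi^2)=1$, this proves (\ref{eq:orth}). The subsequence argument also shows that the error is uniform in $\sigma$ and $\Delta$.

The recursion and (\ref{eq:orth}) give
$$\frac1nE\tr(\pi W\pi\Gamma^\circ)=2(1-1/\ell)\|\pi\|_1+o(1).$$
Taking $\Delta_{ii}=\sign(E\Gamma^\circ_{ii}-1)$ in (\ref{eq:orth}) gives $\sum_i|E\Gamma^\circ_{ii}-1|=o(n)$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}(\Gamma^\circ_{ii})=O(1/n)$. Outside an exponentially unlikely event, $\|W\|\le3$, and then $\|\Gamma^\circ\|\le R-1$ for a constant $R$. Normalization thus changes $\Gamma^\circ$ by $o(\sqrt n)$ in Frobenius norm, in mean square, and
\begin{equation}\label{eq:goe}
E\,\SDP(W,\sigma)\ge(1-1/\ell)\|\sigma\|_1\|\sigma\|_2-o(1).
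\end{equation}

\emph{Step 2: a fixed point $m$.} The function $\SDP(\cdot,\sigma)$ is convex, is $O(n^{-1/2})$-Lipschitz in Frobenius norm, and is invariant under conjugation by diagonal sign matrices. Let $\widetilde L_\xi$ be the polynomial in which repeated indices are also allowed. The entries of $\nabla^2(\widetilde L_\xi-L_\xi)(m)$ have variance $O(n^{-2})$ off the diagonal and $O(n^{-1})$ on it.

Put $\omega=\xi''(\|m\|_2^2)^{1/2}$. The covariance of $\widetilde L_\xi$ is $n\xi(\langle m,m'\rangle)$. In an orthonormal basis whose first vector is parallel to $m$, the matrix $\nabla^2\widetilde L_\xi(m)$ therefore has the law of $\omega W$ outside the first row and column. The entries of that row have variance $O(1/n)$. So there is a coupling with $E|\nabla^2L_\xi(m)-\omega W|_F^2=O(1)$.

The matrix $A_0=\nabla^2L_0(m)$ is deterministic and has zero diagonal. Let $\Sigma$ be an independent diagonal matrix of uniform signs. Then $\Sigma W\Sigma$ has the law of $W$, and $E[\Sigma A_0\Sigma]=0$. By Jensen's inequality,
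$$E\,\SDP(\omega W+A_0,\sigma)=E\,\SDP(\omega W+\Sigma A_0\Sigma,\sigma)\ge\omega\,E\,\SDP(W,\sigma).$$
With (\ref{eq:goe}), this gives $E\,\SDP(\nabla^2L(m),\sigma)\ge\omega\|\sigma\|_1\|\sigma\|_2-\iota/3$ for large $\ell$ and $n$.

\emph{Step 3: all points.} For any fixed matrix $X$, the variance of $\tr(X\nabla^2L_\xi(m))$ is $O(|X|_F^2/n)$. So $\SDP(\nabla^2L(m),\sigma)$ is an $O(1/n)$-Lipschitz function of the Gaussian coefficients. It falls $\iota/3$ below its mean with probability at most $e^{-cn^2}$. Take a union bound over an $\|\cdot\|_\infty$-net of pairs $(m,\sigma)$ of small fixed mesh, which has $e^{O(n)}$ points. Under Assumption~\ref{as}, both sides of (\ref{eq:goal}) are uniformly continuous for $\|\cdot\|_\infty$, with a modulus independent of $n$. This proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sign}}]
Here $n=2s$, $L(0)=0$, and Assumption~\ref{as} holds. Let $\sigma$ and $\sigma'$ be bounded nonnegative weights on the rows and columns, with norms normalized by $s$. Assign to column $j$ the $j$th coordinate vector, and to row $i$ the unit vector $(A_{ij}\sigma'_j/|\sigma'|)_j$. The Gram matrix $\Gamma$ of these vectors has norm at most $1+C_0^2\|\sigma'\|_\infty^2/\|\sigma'\|_2^2$. Its value in the program is
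$$\frac1{2s\sqrt s}\sum_{i,j}\frac{A_{ij}^2\sigma_i\sigma_j'^2}{|\sigma'|}=\frac12\|\sigma\|_1\|\sigma'\|_2 .$$
Rows and columns may be exchanged, and $\Gamma=I$ covers the case where either weight vector is small. So for each $\iota>0$ there is $R$ such that
$$\SDP\ge\tfrac12\max\{\|\sigma\|_1\|\sigma'\|_2,\ \|\sigma'\|_1\|\sigma\|_2\}-\iota .$$
By Theorem~\ref{thm:main} and Lemma~\ref{lem:approx}, it suffices to find controls $u$ for the rows and $u'$ for the columns with
\begin{equation}\label{eq:two}
\int_0^1\max\{\alpha_uv_{u'},\ \alpha_{u'}v_u\}\,dt>0.803 .
\end{equation}

Use two phases of length $1/2$. In each phase, one martingale \emph{leads}: it is the Doob martingale of a bounded function $\psi(Z)$ of its normalized Brownian increment $Z$ over the phase. Its integrand then has constant mean $\sqrt2\,E[Z\psi(Z)]$. The other martingale is time-changed deterministically so that it gains variance at a constant rate. If its total gain is $V$, its profile $v$ equals $\sqrt{2V}$. The phase then contributes at least $E[Z\psi(Z)]\sqrt V$ to (\ref{eq:two}).

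Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. In the first phase the rows lead, and end at $Y=\max(-1,\min(1,Z/1.2))$. The columns go from $0$ to $\pm0.6$. In the second phase the columns lead, going from $\pm0.6$ to $\sign(Z\pm z_0)$, where $\Phi(z_0)=0.8$. The rows go from $Y$ to $\pm1$, and gain variance $1-EY^2$. In both phases, the martingale that does not lead can be taken, before the time change, to be the Doob martingale of a threshold function with the required mean. With $p_0=2\Phi(1.2)-1$,
$$E[ZY]=\frac{p_0}{1.2}>0.6415,\qquad1-EY^2=p_0-\frac{p_0-2.4\,\varphi(1.2)}{1.44}>0.5588,\qquad2\varphi(z_0)>0.5599 .$$
The two phases contribute at least $0.6\cdot0.6415+0.5599\sqrt{0.5588}>0.8034$, which proves (\ref{eq:two}).
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{agz} G.~W. Anderson, A.~Guionnet and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
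\bibitem{bansal} N.~Bansal. Constructive algorithms for discrepancy minimization. In \emph{Proc. FOCS}, 2010.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{brown} T.~A. Brown and J.~H. Spencer. Minimization of $\pm1$ matrices under line shifts. \emph{Colloq. Math.}, 23, 1971.
\bibitem{costa} A.~Costa, O.~D. Jones and D.~Kroese. Convergence properties of the cross-entropy method for discrete optimization. \emph{Oper. Res. Lett.}, 35, 2007.
\bibitem{csoka} E.~Cs\'oka, B.~Gerencs\'er, V.~Harangi and B.~Vir\'ag. Invariant Gaussian processes and independent sets on regular graphs of large girth. \emph{Random Structures Algorithms}, 47, 2015.
\bibitem{dms} A.~Dembo, A.~Montanari and S.~Sen. Extremal cuts of sparse random graphs. \emph{Ann. Probab.}, 45, 2017.
\bibitem{ams} A.~El Alaoui, A.~Montanari and M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 49, 2021.
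\bibitem{amscut} A.~El Alaoui, A.~Montanari and M.~Sellke. Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree. \emph{Random Structures Algorithms}, 63, 2023.
\bibitem{friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195, 2008.
\bibitem{ge} R.~Ge, F.~Huang, C.~Jin and Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In \emph{Proc. COLT}, 2015.
\bibitem{gyongy} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields}, 71, 1986.
\bibitem{mras} J.~Hu, M.~C. Fu and S.~I. Marcus. A model reference adaptive search method for global optimization. \emph{Oper. Res.}, 55, 2007.
\bibitem{hs} B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. In \emph{Proc. FOCS}, 2022.
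\bibitem{pha} D.~Jekel, J.~S. Sandhu and J.~Shi. Potential Hessian ascent: the Sherrington--Kirkpatrick model. In \emph{Proc. SODA}, 2025.
\bibitem{kimura} R.~Kimura and Y.~Akimoto. Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.
\bibitem{krejca} M.~S. Krejca and C.~Witt. Theory of estimation-of-distribution algorithms. In \emph{Theory of Evolutionary Computation}. Springer, 2020.
\bibitem{kunita} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{montanari} A.~Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. In \emph{Proc. FOCS}, 2019.
\bibitem{igo} Y.~Ollivier, L.~Arnold, A.~Auger and N.~Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{peterson} C.~Peterson and J.~R. Anderson. Neural networks and NP-complete optimization problems: a performance study on the graph bisection problem. \emph{Complex Systems}, 2, 1988.
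\bibitem{rubinstein} R.~Y. Rubinstein. Cross-entropy and rare events for maximal cut and partition problems. \emph{ACM Trans. Model. Comput. Simul.}, 12, 2002.
\bibitem{sellke} M.~Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 77, 2024.
\bibitem{subag} E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 74, 2021.
\bibitem{gass} E.~Zhou and J.~Hu. Gradient-based adaptive stochastic search for non-differentiable optimization. \emph{IEEE Trans. Automat. Control}, 59, 2014. arXiv:1301.1333.
\end{thebibliography}

\end{document}
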